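# On separate smoothness and absolute continuity of copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A copula can have first partial derivatives everywhere and still carry singular mass. We ask how smooth its one-dimensional sections must be to rule this out. For every bivariate copula $C$ we show that, at almost every point with respect to the singular part of its measure, at least one of the pure derivatives $\partial_1^2C$, $\partial_2^2C$ fails to exist. We then consider $d$-dimensional copulas whose sections in the $i$-th variable are locally Hölder smooth of order $p_i>1$, with no uniformity among the sections. All such copulas are absolutely continuous if and only if either $\sum_i1/p_i<1$, or $\sum_i1/p_i=1$ and every $p_i$ is an integer. For all other exponents, a topologically typical copula among those satisfying a given uniform Hölder bound is singular and has full support.

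## 1. Introduction

Partial derivatives of a copula describe its conditional distributions, so they contain information on how its mass is spread. Dietrich and Trutschnig [2] studied this link for derivatives of order one. They showed that a discrete component can destroy $\partial_1C(x,y)$ for a dense set of $y$, whereas without such a component the derivative exists for almost every $x$ and all $y$. They also proved that a typical Extreme Value copula has first partial derivatives throughout $(0,1)^2$ without being absolutely continuous. Existence of first derivatives therefore does not exclude singular mass. This paper determines how much smoothness of the sections does.

Answers are known in families generated by one univariate function. Absolute continuity can be read off from the Pickands dependence measure of an Extreme Value copula [2, Theorem 4.6], and from the generator or the Williamson measure of an Archimedean copula [3, 11]. For a general copula the density is a *mixed* derivative, while the sections only provide *pure* derivatives.

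Under global bounds, passing from pure to mixed derivatives is a classical subject of embedding theory, where the quantity $\sum_i1/p_i$ is familiar [14]. In the same direction, Mykhaylyuk [12] proved that a separately twice differentiable function with $f_{xx},f_{yy}\in L^2$ has mixed derivatives almost everywhere. Without integrability this fails, as Mykhaylyuk and Plichko [13] showed in answer to a problem of Mazur. Journé's lemma [8], which de la Llave [10] extended to certain sets of positive measure, derives joint from separate Hölder smoothness of non-integer order. Our question differs from these in two respects. No bound common to all sections is available, and singular mass lives on a Lebesgue null set, so conclusions valid Lebesgue almost everywhere do not suffice.

In the bivariate case we obtain a pointwise answer with no assumption on the copula: the points at which both $\partial_1^2C$ and $\partial_2^2C$ exist carry no singular mass (Theorem 3.4 and Corollary 3.5). In particular, separately twice differentiable copulas are absolutely continuous, and the pathology of [13] cannot occur for copulas.

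In any dimension we determine all orders $p_1,\dots,p_d>1$ for which local Hölder smoothness of every section implies absolute continuity (Corollary 4.4). On the critical surface $\sum_i1/p_i=1$ the answer is arithmetic, since exactly the integer points qualify. For $d=2$ the only such point is $(2,2)$. For $d=3$ they are $(3,3,3)$, $(2,4,4)$ and $(2,3,6)$, up to order. Whenever the implication fails, it fails for typical copulas in the corresponding Hölder class (Theorem 4.3). This extends to these classes the facts that a typical copula is singular [4] and has full support [2].

The proofs use Journé's idea of interpolating on grids and Whitney's method of gluing polynomials (see [16, Chapter VI]). The step specific to distribution functions is the observation that a set which carries mass, and on which both sections are smooth, contains enough points to build such grids. The singular examples adapt the martingale construction of Kahane [9] (see also Piranian [15]), with an additional stopping rule for the integer exponents.

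Section 2 fixes notation. Section 3 proves the results on absolute continuity. Section 4 contains the singular examples and the category result. Two auxiliary lemmas and one longer proof are given in the Appendix.

## 2. Notation and Preliminaries

Let $\mathbb I=[0,1]$ and $d\ge2$. We write $\mathcal C^d$ for the set of $d$-dimensional copulas, which is compact in the uniform metric $d_\infty$ (see [5]), and $\Pi$ for the product copula. The measure of $C\in\mathcal C^d$ has the Lebesgue decomposition $\mu_C=\mu_C^{abs}+\mu_C^\perp$ with respect to Lebesgue measure $\lambda_d$. We call $C$ *absolutely continuous* if $\mu_C^\perp=0$ and *singular* if $\mu_C^{abs}=0$. For $d=2$, in the notation of [2], we have $\mu_C^\perp=\mu_C^{dis}+\mu_C^{sing}$. A property is *typical* in a complete metric space if it holds on a co-meager set.

An *$i$-section* of a function on $\mathbb I^d$ is obtained by fixing all variables but the $i$-th at arbitrary values in $\mathbb I$. We put $D=\partial_1\cdots\partial_d$ and write $\|\cdot\|_S$ for the supremum norm on $S$.

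Let $p>1$ and $k=\lceil p\rceil-1$. A univariate function $g$ is *$p$-smooth at $t$* if
$$g(t+h)=T(h)+O(|h|^p)\qquad(h\to0)$$
for a polynomial $T$ of degree at most $k$. For integer $p$ this holds whenever $g^{(p)}(t)$ exists; derivatives are always understood to be finite. On a compact interval we set
$$[g]_p=\sup_{s\ne t}\frac{|g^{(k)}(s)-g^{(k)}(t)|}{|s-t|^{p-k}},$$
with $[g]_p=\infty$ if $g$ is not $k$ times differentiable. For integer $p$ this is the Lipschitz constant of $g^{(p-1)}$.

Let $\mathbf p=(p_1,\dots,p_d)\in(1,\infty)^d$. We consider two families of copulas.

* $\mathcal C^d_{\mathbf p}$ consists of those $C$ for which, for each $i$, every $i$-section $g$ has $[g]_{p_i}<\infty$ on each compact subinterval of $(0,1)$. The bound may depend on the section in any way.
* For $L>0$, $\mathcal C^d_{\mathbf p,L}$ consists of those $C$ for which, for each $i$, every $i$-section satisfies $[g]_{p_i}\le L$ on $\mathbb I$.

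The second family is convex and contains $\Pi$. By the Arzelà–Ascoli theorem it is closed in $(\mathcal C^d,d_\infty)$, hence compact.

We call $\mathbf p$ **admissible** if
$$\sum_{i=1}^d\frac1{p_i}<1,\qquad\text{or}\qquad\sum_{i=1}^d\frac1{p_i}=1\ \text{ and }\ \mathbf p\in\mathbb N^d.$$

Given $\mathbf p$, put
$$k_i=\lceil p_i\rceil-1,\qquad\kappa=\max_ip_i,\qquad b_i=\kappa/p_i\ge1,\qquad b=\sum_ib_i.$$
Admissibility implies $b\le\kappa$. The metric $\rho(z,w)=\max_i|z_i-w_i|^{1/b_i}$ has the closed balls
$$R_n(z)=\{w:\rho(z,w)\le2^{-n}\}=\prod_i\,[z_i-2^{-nb_i},z_i+2^{-nb_i}],$$
of volume $2^{d-nb}$. Their shape is chosen so that $(2^{-nb_i})^{p_i}=2^{-n\kappa}$ for all $i$.

The letter $A$ denotes finite constants which may change from line to line. They may depend on data fixed in a proof, but never on the scale $n$ or on the points considered.

Let $\mathcal P$ be the space of polynomials of degree at most $k_i$ in the $i$-th variable, for each $i$. Suppose that two balls $R,R'$ have radii in $[2^{-n}/a,\,a2^{-n}]$ and centers at distance at most $a2^{-n}$. Rescaling and equivalence of norms on $\mathcal P$ give, for every multi-index $\alpha$,
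$$\|\partial^\alpha P\|_{R'}\le A\,2^{n\langle\alpha,\mathbf b\rangle}\|P\|_R\qquad(P\in\mathcal P),\tag{1}$$
where $\langle\alpha,\mathbf b\rangle=\sum_i\alpha_ib_i$ and $A$ depends only on $\mathbf p$ and $a$.

## 3. Smoothness of sections and absolute continuity

### 3.1 Some preliminaries on grids

A *grid* is a product $\Gamma=\prod_i\Gamma_i$ of non-empty finite sets. We write $\Gamma\vee\Gamma'=\prod_i(\Gamma_i\cup\Gamma_i')$.

For each $i$ fix pairwise disjoint, non-degenerate compact intervals $W_{i,0},\dots,W_{i,k_i}\subseteq[-1,1]$, with $W_{i,0}\subseteq[-1,-\frac12]$ and $W_{i,k_i}\subseteq[\frac12,1]$. The intervals $z_i+2^{-nb_i}W_{i,j}$ are the *$i$-windows* of $R_n(z)$. A grid $\Gamma$ is *adapted* to $R_n(z)$ if each $\Gamma_i$ consists of exactly one point from each $i$-window.

The box spanned by an adapted grid lies between $R_{n+1}(z)$ and $R_n(z)$. Since the windows are separated, Lagrange's formula gives
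$$\|P\|_{R_n(z)}\le A\|P\|_\Gamma\qquad(P\in\mathcal P).\tag{2}$$

Fix $C\in\mathcal C^d$. For an adapted grid $\Gamma$ let $P_\Gamma\in\mathcal P$ be the polynomial that agrees with $C$ on $\Gamma$.

A line parallel to the $i$-th axis is *$M$-good* for $R=R_n(z)\subseteq\mathbb I^d$ if, on its intersection with $R$, the copula differs by at most $M2^{-n\kappa}$ from a polynomial of degree at most $k_i$. A grid in $R$ is $M$-good for $R$ if all axis-parallel lines meeting it are.

**Lemma 3.1.** *Let $\Gamma$ be adapted to $R=R_n(z)\subseteq\mathbb I^d$ and let $\Gamma'\subseteq R$ be a grid. If $\Gamma\vee\Gamma'$ is $M$-good for $R$, then $\|C-P_\Gamma\|_{\Gamma'}\le AM2^{-n\kappa}$.*

*Proof.* Let $L_i$ denote Lagrange interpolation in the $i$-th variable at the nodes $\Gamma_i$, acting on functions on $\Gamma\vee\Gamma'$. It has norm at most $A$ and reproduces polynomials of degree at most $k_i$. Hence $|C-L_iC|\le AM2^{-n\kappa}$ on $\Gamma\vee\Gamma'$. The assertion follows from
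$$C-P_\Gamma=C-L_1\cdots L_dC=\sum_{i=1}^dL_1\cdots L_{i-1}(C-L_iC).\qquad\square$$

We call a compact set $F\subseteq(0,1)^d$ **tame** for $C$ if there are $M$, $n_0$ and, for all $z\in F$ and $n\ge n_0$, grids $\Gamma_{z,n}$ adapted to $R_n(z)\subseteq\mathbb I^d$ with the following property:

> (T) Whenever $n\ge n_0$, $z,z'\in F$ and $\rho(z,z')\le2^{-n-1}$, there is a grid $\Gamma$ adapted to $R_{n+1}(z')$ such that $\Gamma\vee\Gamma_{z,n}$ is $M$-good for $R_n(z)$ and $\Gamma\vee\Gamma_{z',n+1}$ is $M$-good for $R_{n+1}(z')$.

Note that $R_{n+1}(z')\subseteq R_n(z)$ in this situation. Both main results of this section rest on the following criterion, which is proved in the Appendix.

**Theorem 3.2.** *Let $\mathbf p$ be admissible and let $F$ be tame for $C\in\mathcal C^d$. If $\lambda_d(F)=0$, then $\mu_C(F)=0$.*

### 3.2 Bivariate copulas

We first show that smoothness in only one variable is never enough.

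**Example 3.3 (Analytic horizontal sections).** Let $X$ be uniform on $\mathbb I$. Given $X=x$, let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with parameter $x$, and put $V=\sum_n2^{-n}\xi_n$. If $t$ has binary digits $t_1,t_2,\dots$ and $s_n=t_1+\dots+t_n$, then for $x\in(0,1)$
$$\mathbb P(V\le t\mid X=x)=\sum_{n:\,t_n=1}x^{s_{n-1}}(1-x)^{n-s_{n-1}}.$$
The series converges locally uniformly for complex $x$ with $|x|<1$ and $|1-x|<1$. It is therefore analytic in $x$, a known property of these distribution functions (see [7]).

The distribution function of $V$ is continuous and strictly increasing. Hence all sections $C(\cdot,y)$ of the copula $C$ of $(X,V)$ are real analytic on $(0,1)$. On the other hand, $X$ is almost surely the frequency of the digit $1$ in $V$. Thus $\mu_C$ is concentrated on a set of the form $\{x=h(y)\}$, and $C$ is singular.

**Theorem 3.4.** *Let $(p_1,p_2)$ be admissible, that is, $1/p_1+1/p_2<1$ or $p_1=p_2=2$. For an arbitrary $C\in\mathcal C^2$, the set*
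$$S=\{(x,y)\in(0,1)^2:\ C(\cdot,y)\text{ is }p_1\text{-smooth at }x,\ \ C(x,\cdot)\text{ is }p_2\text{-smooth at }y\}$$
*is a null set for $\mu_C^\perp$.*

*Proof.* For an integer $M\ge2$, let $E_M$ be the set of $z\in[\frac1M,1-\frac1M]^2$ such that both axis-parallel lines through $z$ are $M$-good for $R_n(z)$ for all $n\ge M$. For fixed $n$ the errors of best polynomial approximation depend continuously on $z$, so $E_M$ is compact. Moreover $S\subseteq\bigcup_ME_M$.

Suppose that $\mu_C^\perp(E_M)>0$ for some $M$. Choose a compact set $E\subseteq E_M$ with $\lambda_2(E)=0<\mu_C(E)$, and put $M'=2^\kappa M$. If $z\in E$, $n>M$ and $w\in E\cap R_n(z)$, then $R_n(z)\subseteq R_{n-1}(w)$. Consequently,
$$\text{every axis-parallel line meeting }E\cap R_n(z)\text{ is }M'\text{-good for }R_n(z).\tag{3}$$

Call $R_n(z)$ *filled* if, for $i=1,2$, the projection of $E\cap R_n(z)$ onto the $i$-th axis meets every $i$-window. We claim that for $\mu_C$-almost every $z\in E$ all but finitely many of the balls $R_n(z)$ are filled.

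Let $z\in E$ and $n>M$, and suppose that $R=R_n(z)=I\times J$ is not filled. The two directions are treated alike, so assume that $W\times J$ misses $E$ for a $1$-window $W$. Let $y_1$ and $y_2$ be the smallest and the largest second coordinate of a point of $E\cap R$. The function
$$g(t)=C(t,y_2)-C(t,y_1)$$
is non-decreasing. Since axis-parallel lines carry no mass, its oscillations satisfy
$$\operatorname{osc}_Ig=\mu_C(I\times[y_1,y_2])\ge\mu_C(R\cap E),\qquad\operatorname{osc}_Wg=\mu_C(W\times[y_1,y_2])\le\mu_C(R\setminus E).$$

By (3) there is a polynomial $T$ of degree at most $k_1$ with $\|g-T\|_I\le2M'2^{-n\kappa}$. Equivalence of norms on polynomials modulo constants gives $\operatorname{osc}_IT\le A\operatorname{osc}_WT$. Hence
$$\mu_C(R\cap E)\le A\big(\mu_C(R\setminus E)+2^{-n\kappa}\big).$$
Since $2^{-n\kappa}\le\lambda_2(R)$, it follows that $\mu_C(R)\le A\nu(R)$ for the finite measure
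$$\nu(B)=\mu_C(B\setminus E)+\lambda_2(B\cap\mathbb I^2).$$
As $\nu(E)=0$, Lemma A.1 proves the claim.

We can therefore choose $n_0>M$ such that
$$F=\{z\in E:\ R_n(z)\text{ is filled for all }n\ge n_0\}$$
has positive $\mu_C$-measure. This set is compact because $E$ and the windows are.

For $z\in F$ and $n\ge n_0$ choose an adapted grid $\Gamma_{z,n}$ whose nodes belong to the two projections of $E\cap R_n(z)$. In the situation of (T) take $\Gamma=\Gamma_{z',n+1}$. Every axis-parallel line meeting $\Gamma\vee\Gamma_{z,n}$ meets $E\cap R_n(z)$, and every such line meeting $\Gamma$ meets $E\cap R_{n+1}(z')$. By (3), property (T) holds with the constant $M'$. So $F$ is a tame Lebesgue null set of positive mass, contradicting Theorem 3.2. $\square$

The case $p_1=p_2=2$ gives a Schwarz-type theorem whose hypothesis involves no mixed derivative.

**Corollary 3.5.** *Let $C\in\mathcal C^2$.*

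1. *At $\mu_C^\perp$-almost every point, at least one of $\partial_1^2C$ and $\partial_2^2C$ does not exist.*
2. *If $\partial_1^2C$ and $\partial_2^2C$ exist $\mu_C$-almost everywhere, in particular if they exist on $(0,1)^2$, then $C$ is absolutely continuous. In this case $\partial_2\partial_1C$ and $\partial_1\partial_2C$ exist and equal the density $\lambda_2$-almost everywhere.*

*Proof.* The first assertion and absolute continuity in the second follow from Theorem 3.4. If $C$ has density $f$, then by [2, Corollary 3.6] we have $\partial_1C(x,y)=\int_0^yf(x,t)\,dt$ for almost every $x$ and all $y$. Hence $\partial_2\partial_1C=f$ almost everywhere. The other order is symmetric. $\square$

### 3.3 Multivariate copulas

The pointwise statement of Theorem 3.4 does not extend to all dimensions.

**Example 3.6.** Let $d\ge4$, let $U$ be uniform on $\mathbb I$, and consider the random vector whose first two coordinates are $1-U$ and whose other coordinates are $U$. Its copula
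$$C(x)=\max\Big\{0,\ \min(x_1,x_2)+\min_{i\ge3}x_i-1\Big\}$$
is singular. Yet all $d$ sections through any point $(1-t,1-t,t,\dots,t)$ of its support vanish identically.

We do not know whether the pointwise statement holds for $d=3$. If all sections are smooth, however, the dimension causes no obstruction.

**Theorem 3.7.** *Let $d\ge2$ and let $\mathbf p$ be admissible. Then every $C\in\mathcal C^d_{\mathbf p}$ is absolutely continuous.*

*Proof.* We argue by induction on $d$, first noting that all $(d-1)$-dimensional marginals of $\mu_C$ are absolutely continuous. For $d=2$ they are uniform. For $d\ge3$ the induction hypothesis applies, since the sections of a marginal copula are sections of $C$ and $\sum_{j\ne i}1/p_j<1$.

Suppose that $\mu_C^\perp\ne0$. Choose $\delta>0$ and a compact set $E\subseteq[2\delta,1-2\delta]^d$ with $\lambda_d(E)=0<\mu_C(E)$.

Let $\pi_i$ delete the $i$-th coordinate. Let $B_i\subseteq\mathbb I^{d-1}$ be the set of all $u$ such that, on every interval $[t-r,t+r]\subseteq[\delta,1-\delta]$, the $i$-section determined by $u$ is within $Mr^{p_i}$ of a polynomial of degree at most $k_i$. The set $B_i$ is compact, and by Taylor's theorem it increases to $\mathbb I^{d-1}$ as $M\to\infty$. Fix $M$ so large that $B=\bigcap_i\pi_i^{-1}(B_i)$ satisfies $\mu_C(E\cap B)>0$. For $z\in E$ and $2^{-n}\le\delta$, every grid contained in $B\cap R_n(z)$ is $M$-good for $R_n(z)$.

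Apply Lemma A.1 in $\mathbb R^{d-1}$ to Lebesgue measure on $\mathbb I^{d-1}$ and its restriction to the complement of $B_i$. It shows that $\lambda_{d-1}$-almost every point of $B_i$ is a density point of $B_i$ with respect to the projected balls. Since the marginals of $\mu_C$ are absolutely continuous,
$$\frac{\lambda_d(R_n(z)\setminus B)}{\lambda_d(R_n(z))}\longrightarrow0\qquad\text{for }\mu_C\text{-almost every }z\in E\cap B.$$
By Egorov's theorem there are a compact set $F\subseteq E\cap B$ with $\mu_C(F)>0$ and numbers $\varepsilon_n\to0$ that bound these ratios on $F$. We show that $F$ is tame by choosing grids at random.

For $R=R_n(z)=\prod_iI_i$ with $z\in F$, let $\mathbb P_R$ be the uniform distribution on $\prod_iI_i^{k_i+1}$. An element $\mathbf t$ of this space lists $k_i+1$ nodes in each direction and so defines a grid $\Gamma(\mathbf t)$. This grid is adapted to $R$ with a probability $c>0$ that does not depend on $z$ or $n$.

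If $\mathbf s$ and $\mathbf t$ are independent with law $\mathbb P_R$, each of the $\prod_i(2k_i+2)$ points of $\Gamma(\mathbf s)\vee\Gamma(\mathbf t)$ is uniformly distributed on $R$. So this grid fails to lie in $B$ with probability at most $A\varepsilon_n$. Conditioning on $\Gamma(\mathbf s)$ being adapted and using Fubini's theorem, we find an adapted grid $\Gamma_{z,n}$ with
$$\mathbb P_R\{\mathbf t:\ \Gamma(\mathbf t)\vee\Gamma_{z,n}\not\subseteq B\}\le A\varepsilon_n.\tag{4}$$

Now let $z'\in F$ with $\rho(z,z')\le2^{-n-1}$, and put $R'=R_{n+1}(z')\subseteq R$. Then $\mathbb P_{R'}\le A\,\mathbb P_R$. By (4), applied to both balls, the grids $\Gamma(\mathbf t)\vee\Gamma_{z,n}$ and $\Gamma(\mathbf t)\vee\Gamma_{z',n+1}$ both lie in $B$ outside an event of $\mathbb P_{R'}$-probability at most $A(\varepsilon_n+\varepsilon_{n+1})$. For large $n$ this is less than $c$, so some $\Gamma(\mathbf t)$ with this property is adapted to $R'$. Thus (T) holds, which contradicts Theorem 3.2. $\square$

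In particular, a $d$-dimensional copula is absolutely continuous as soon as each of its sections is $d$ times continuously differentiable on $(0,1)$.

## 4. Singular copulas with smooth sections

### 4.1 Construction on the critical surface

We perturb a smooth density repeatedly by small oscillations. The perturbations of the density will not be square summable, which forces singularity. Those of the pure derivatives of integer order $p_i$ will be square summable, so a stopping rule that rarely intervenes keeps these derivatives continuous. A single non-integer exponent makes the two requirements compatible.

**Theorem 4.1.** *Suppose that $\sum_i1/p_i=1$ and that not all $p_i$ are integers. Let $C_0$ be an infinitely differentiable copula with strictly positive density on $\mathbb I^d$, and let $\theta\in(0,1]$. Then there is a singular copula $C=C_0+\theta H$ with full support such that, for every $i$:*

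1. *the derivatives $\partial_i^kH$, $0\le k\le\lfloor p_i\rfloor$, are continuous on $\mathbb I^d$ and bounded by $A$;*
2. *every $i$-section $g$ of $H$ satisfies $[g]_{p_i}\le A$.*

*The constant $A$ depends only on $\mathbf p$.*

*Proof.* Let $Z=\{i:p_i\in\mathbb N\}$ and $s=\sum_{i\in Z}1/p_i$. Since $s<1$, the numbers $c_n=n^{-1/(1+s)}$, $n\ge1$, satisfy
$$\sum_nc_n^2<\infty,\qquad\sum_nc_n^{2s}=\infty.\tag{5}$$
Put $c_{n,i}=c_n$ for $i\in Z$ and $c_{n,i}=1$ otherwise. Split the positive integers into consecutive non-empty finite blocks $N_0,N_1,\dots$ with $\sum_{n\in N_m}c_n^2\le A8^{-m}$. Fix $\psi\in C_c^\infty(0,1)$ with $|\psi'|\le\frac12$ everywhere and $\psi'\ge\frac14$ on $[\frac14,\frac12]$.

*Step 1: Construction.* Put $H_0=0$ and $\ell_{0,i}=1$. Suppose that smooth functions $H_1,\dots,H_{n-1}$ have been defined and that $C_{n-1}=C_0+\theta\sum_{j<n}H_j$ is a copula with strictly positive density $f_{n-1}$.

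For $t_n>0$ let $\ell_{n,i}$ be the integer power of $2$ with
$$(t_n/c_{n,i})^{1/p_i}\le\ell_{n,i}<2\,(t_n/c_{n,i})^{1/p_i}.\tag{6}$$
Choose $t_n$ so small that $\ell_{n,i}\le\ell_{n-1,i}/4$ for all $i$, and that $f_{n-1}$ and the functions $\partial_i^{p_i}H_{n-1}$, $i\in Z$, oscillate by at most $4^{-n}$ on every box with sides $\ell_{n,1},\dots,\ell_{n,d}$. Let $\mathcal D_n$ be the partition of $\mathbb I^d$ into dyadic boxes with these sides.

Let $m$ be the index with $n\in N_m$. Call $Q\in\mathcal D_n$ *frozen* if
$$\Big\|\sum_{j\in N_m,\ j<n}\partial_i^{p_i}H_j\Big\|_Q>2^{-m}\qquad\text{for some }i\in Z.$$
Put $a_Q=0$ if $Q$ is frozen, and $a_Q=\min\{1,\inf_Qf_{n-1}\}$ otherwise. On the box $Q$ with lower corner $q$ define
$$H_n(x)=t_na_Q\prod_{i=1}^d\psi\Big(\frac{x_i-q_i}{\ell_{n,i}}\Big).$$
By (6) and $\sum_i1/p_i=1$, the number $\eta_n=t_n/\prod_i\ell_{n,i}$ satisfies $2^{-d}c_n^s<\eta_n\le c_n^s\le1$. On $Q$ we have
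$$DH_n(x)=\eta_na_Q\prod_{i=1}^d\psi'\Big(\frac{x_i-q_i}{\ell_{n,i}}\Big),\tag{7}$$
so $|DH_n|\le f_{n-1}/2$. The function $H_n$ vanishes near the boundary of each $Q$. Hence $C_n=C_{n-1}+\theta H_n$ is again a smooth copula with strictly positive density $f_n$.

*Step 2: Smoothness.* By (6),
$$\|\partial_i^kH_n\|_{\mathbb I^d}\le A\,c_{n,i}\,\ell_{n,i}^{\,p_i-k}\qquad(0\le k\le k_i+1).\tag{8}$$
Thus $H=\sum_nH_n$ converges uniformly together with its derivatives $\partial_i^k$, $k\le k_i$. In particular $C=C_0+\theta H$ is a copula.

Let $i\notin Z$ and $\gamma=p_i-k_i\in(0,1)$. By (8) and the geometric decay of $\ell_{n,i}$, an increment of $\partial_i^{k_i}H$ over a distance $h$ in the $i$-th variable is at most
$$A\sum_n\min\{\ell_{n,i}^\gamma,\ h\,\ell_{n,i}^{\gamma-1}\}\le Ah^\gamma.$$

Let $i\in Z$. By the freezing rule and (8), the partial sums of $\sum_{n\in N_m}\partial_i^{p_i}H_n$ are bounded by $2^{-m}+A\max_{n\in N_m}c_n\le A2^{-m}$. Hence $\sum_n\partial_i^{p_i}H_n$ converges uniformly, with sum bounded by $A$. This proves assertions 1 and 2.

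*Step 3: Freezing is rare.* Regard $(\mathbb I^d,\lambda_d)$ as a probability space, and fix $i\in Z$. The function $\partial_i^{p_i}H_j$ has mean zero on each box of $\mathcal D_j$. Therefore the variables
$$u_j=\mathbb E(\partial_i^{p_i}H_j\mid\mathcal D_{j+1})$$
are martingale differences. They satisfy $|u_j|\le Ac_j$ and $|u_j-\partial_i^{p_i}H_j|\le4^{-j-1}$.

Suppose that $Q\in\mathcal D_n$, $n\in N_m$, is frozen because of the index $i$. The sum $\sum_{j\in N_m,\,j<n}u_j$ is constant on $Q$. Since $\min N_m\ge m+1$, its modulus on $Q$ exceeds $2^{-m}-4^{-m-1}\ge2^{-m-1}$. By Doob's maximal inequality, the union of all such boxes over $n\in N_m$ has measure at most
$$A\,4^m\sum_{j\in N_m}c_j^2\le A2^{-m}.$$
By the Borel–Cantelli lemma, $\lambda_d$-almost every point lies in only finitely many frozen boxes.

*Step 4: Mass distribution.* The function $C-C_n$ vanishes on the boundary of every $Q\in\mathcal D_{n+1}$. Hence $\mu_C(Q)=\int_Qf_n\,d\lambda_d>0$, so $C$ has full support.

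It also follows that $g_n=\mathbb E(f_n\mid\mathcal D_{n+1})$ equals $\mu_C(Q)/\lambda_d(Q)$ on each such $Q$. This non-negative martingale converges almost everywhere to the density $f$ of $\mu_C^{abs}$. By Austin's theorem [1], the increments of an $L^1$-bounded martingale are almost surely square summable. Since $|g_n-f_n|\le4^{-n-1}$, we obtain
$$f_n\to f\qquad\text{and}\qquad\sum_n(DH_n)^2<\infty\qquad\lambda_d\text{-almost everywhere}.\tag{9}$$

Let $\Omega_n$ be the set of points whose relative position in their $\mathcal D_n$-box lies in $[\frac14,\frac12)^d$. These events have probability $4^{-d}$. They depend on disjoint sets of binary digits, so they are independent. By (5) we have $\sum_n\eta_n^2=\infty$, and Kolmogorov's three-series theorem gives $\sum_n\eta_n^2\mathbf 1_{\Omega_n}=\infty$ almost everywhere.

By Step 3 and (9), at almost every $x$ the coefficients $a_Q$ of the boxes containing $x$ converge to $\min\{1,f(x)\}$. By (7), we therefore have $\sum_n(DH_n)^2=\infty$ almost everywhere on $\{f>0\}$. In view of (9), $f=0$ almost everywhere. So $C$ is singular. $\square$

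The same construction shows that at the admissible points of the critical surface, the Lipschitz condition cannot be weakened by any factor tending to infinity. In particular, the remainder $O(h^2)$ in Theorem 3.4 is optimal.

**Corollary 4.2.** *Let $\mathbf p\in\mathbb N^d$ with $\sum_i1/p_i=1$, and let $\omega:(0,1]\to[1,\infty)$ be non-increasing with $\omega(0+)=\infty$. There is a singular copula with full support such that, for each $i$, all its $i$-sections $g$ satisfy*
$$|g^{(p_i-1)}(t+h)-g^{(p_i-1)}(t)|\le Ah\,\omega(h)\qquad(0\le t<t+h\le1).$$

*Proof.* Run the construction with $C_0=\Pi$, $\theta=1$ and $Z$ replaced by the empty set, so that $s=0$ and nothing is frozen. Require in addition that $\omega(\ell_{n,i})\ge n$ for all $i$. Estimate (8) and Step 4 are unchanged.

By (8) the increment in question is at most $A\sum_n\min\{h,\ell_{n,i}\}$. Every $n$ with $\ell_{n,i}>h$ satisfies $n\le\omega(h)$, and the remaining terms add up to at most $2h$. $\square$

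### 4.2 Baire category results

**Theorem 4.3.** *Suppose that $\mathbf p\in(1,\infty)^d$ is not admissible, and let $L>0$. Then a typical element of $(\mathcal C^d_{\mathbf p,L},d_\infty)$ is singular and has full support.*

*Proof.* A copula $C$ is singular if and only if, for every $m\in\mathbb N$, some continuous $\phi:\mathbb I^d\to\mathbb I$ satisfies $\int\phi\,d\lambda_d<1/m$ and $\int\phi\,d\mu_C>1-1/m$. It has full support if and only if every non-degenerate rational box has positive mass. These are countably many open conditions, so it suffices to prove density.

Choose $\mathbf p'\ge\mathbf p$ with $\sum_i1/p_i'=1$ and $\mathbf p'\notin\mathbb N^d$. If $\sum_i1/p_i=1$ we take $\mathbf p'=\mathbf p$. Otherwise uncountably many $\mathbf p'\ge\mathbf p$ lie on the critical surface, so a non-integer one exists.

Let $\tilde C\in\mathcal C^d_{\mathbf p,L}$. Its Bernstein polynomials $B_n\tilde C$ are copulas and converge uniformly to $\tilde C$ (see [5]). Each $i$-section of $B_n\tilde C$ is a convex combination of univariate Bernstein polynomials of $i$-sections of $\tilde C$. By Lemma A.2, for large $n$ and $\varepsilon\in(0,1)$,
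$$C_0=(1-\varepsilon)B_n\tilde C+\varepsilon\Pi\in\mathcal C^d_{\mathbf p,(1-\varepsilon)L}.$$
This copula is smooth, has density at least $\varepsilon$, and can be made arbitrarily close to $\tilde C$.

Apply Theorem 4.1 to $C_0$ and $\mathbf p'$. The $i$-sections $g$ of $H$ satisfy $[g]_{p_i}\le A$. This follows from assertion 2 if $\lceil p_i\rceil=\lceil p_i'\rceil$, and from assertion 1 otherwise. For small $\theta$, the singular copula $C_0+\theta H$ therefore belongs to $\mathcal C^d_{\mathbf p,L}$. It has full support and lies within $A\theta$ of $C_0$. $\square$

For $d=2$ these copulas are also singular in the narrower sense of [2]. Indeed, the uniform bound on the sections makes $\partial_1C$ jointly continuous, so the conditional distributions have no atoms.

Theorems 3.4, 3.7 and 4.3 together give the full classification.

**Corollary 4.4.** *For $d\ge2$, $\mathbf p\in(1,\infty)^d$ and $L>0$, the following are equivalent:*

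1. *$\sum_i1/p_i<1$, or $\sum_i1/p_i=1$ and all $p_i$ are integers.*
2. *Every copula in $\mathcal C^d_{\mathbf p}$ is absolutely continuous.*
3. *The absolutely continuous copulas are not meager in $(\mathcal C^d_{\mathbf p,L},d_\infty)$.*

*For $d=2$ they are also equivalent to the validity of the conclusion of Theorem 3.4 for every copula.*

## Appendix A. Auxiliary results

The first lemma is a standard consequence of the Besicovitch covering argument for boxes (see [6]). It holds in every dimension and for all exponents $b_i\ge1$.

**Lemma A.1.** *Let $\mu,\nu$ be finite Borel measures, let $E$ be compact with $\nu(E)=0$, and let $a>0$. The set $N$ of all $z\in E$ such that $\mu(R_n(z))\le a\nu(R_n(z))$ for infinitely many $n$ is $\mu$-null.*

*Proof.* Fix $m$. For $n=m,m+1,\dots$ in turn, keep selecting balls $R_n(z)$ that satisfy the inequality and whose center $z\in N$ is not yet covered. Each stage ends after finitely many steps, and the selected balls cover $N$.

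Suppose that a point $w$ lies in two selected balls whose centers belong to the same closed orthant with vertex $w$. Then the later center lies in the earlier ball, which is impossible. So no point lies in more than $2^d$ selected balls, and
$$\mu(N)\le2^da\,\nu\{w:\rho(w,E)\le2^{-m}\}.$$
Let $m\to\infty$. $\square$

The next fact is well known. We include the short argument.

**Lemma A.2.** *Let $p>1$, $k=\lceil p\rceil-1$ and $n>k$. The Bernstein polynomial of $g:\mathbb I\to\mathbb R$ satisfies $[B_ng]_p\le[g]_p$.*

*Proof.* Assume $[g]_p<\infty$. Let $V_1,\dots,V_n$ be independent and uniform on $\mathbb I$, and put
$$Y_t=\frac1n\Big(\sum_{j\le n-k}\mathbf 1_{\{V_j\le t\}}+\sum_{j>n-k}V_j\Big).$$
Writing the $k$-th differences in the usual formula for $(B_ng)^{(k)}$ as integrals of $g^{(k)}$ gives
$$(B_ng)^{(k)}(t)=\frac{n!}{(n-k)!\,n^k}\,\mathbb E\,g^{(k)}(Y_t).$$
The prefactor is at most $1$, and Jensen's inequality gives $\mathbb E|Y_t-Y_{t'}|^{p-k}\le|t-t'|^{p-k}$. $\square$

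**Proof of Theorem 3.2.** Assume $F\neq\emptyset$. Write $P_{z,n}=P_{\Gamma_{z,n}}$ and $U_n(a)=\{x:\rho(x,F)\le a2^{-n}\}$.

*Step 1: Two basic estimates.* Let $n\ge n_0$ and $z,z'\in F$ with $\rho(z,z')\le2^{-n-1}$. By Lemma 3.1, both $P_{z,n}$ and $P_{z',n+1}$ are within $A2^{-n\kappa}$ of $C$ on the grid provided by (T). By (2),
$$\|P_{z,n}-P_{z',n+1}\|_{R_{n+1}(z')}\le A2^{-n\kappa}.\tag{10}$$
The vertices of the box $Q$ spanned by $\Gamma_{z,n}$ belong to this grid, so $\mu_C(Q)=\int_QDP_{z,n}\,d\lambda_d$. Consequently,
$$\mu_C(R_{n+1}(z))\le\int_{R_n(z)}|DP_{z,n}|\,d\lambda_d.\tag{11}$$

*Step 2: Reduction.* It suffices to find, for all large $n$, functions $h_n$ such that
$$\sup_n\|h_n\|_{L^2(\mathbb I^d)}<\infty\qquad\text{and}\qquad|DP_{z,n}|\le h_n\ \text{ on }R_n(z)\text{ for all }z\in F.\tag{12}$$
To see this, take a maximal subset of $F$ with mutual distances greater than $2^{-n-1}$. The balls $R_{n+1}(z)$ around its points cover $F$. The balls $R_{n+2}(z)$ are disjoint, so by comparing volumes no point lies in more than $2^{3b}$ of the balls $R_n(z)$. Now (11), (12) and the Cauchy–Schwarz inequality give
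$$\mu_C(F)\le A\int_{U_n(1)}h_n\,d\lambda_d\le A\,\lambda_d(U_n(1))^{1/2}\longrightarrow A\,\lambda_d(F)^{1/2}=0.$$

*Step 3: The case $\sum_i1/p_i<1$.* Here $b<\kappa$. By (10) with $z'=z$ and by (1),
$$\|DP_{z,n+1}\|_{R_{n+1}(z)}\le\|DP_{z,n}\|_{R_n(z)}+A2^{-n(\kappa-b)}.$$
For $n=n_0$ the norm on the right is bounded uniformly in $z$, by (1), (2) and $0\le C\le1$. So (12) holds with a constant function.

*Step 4: The case $\sum_i1/p_i=1$, $\mathbf p\in\mathbb N^d$.* Here $b=\kappa$, and $\partial_i^{p_i}P=0$ for all $P\in\mathcal P$. We glue the polynomials $P_{z,n}$ into smooth functions whose pure derivatives of order $p_i$ are bounded independently of $n$.

Put $n_1=n_0+5$. Let $n\ge n_1$, $n'\in\{n-1,n\}$ and $z,z'\in F$ with $\rho(z,z')\le2^{4-n}$. Estimate (10) applies to any two neighbors in the chain
$$P_{z,n},\ P_{z,n-1},\ \dots,\ P_{z,n-5},\ P_{z',n-4},\ \dots,\ P_{z',n'}.$$
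Together with (1) this yields
$$\|\partial^\alpha(P_{z',n'}-P_{z,n})\|_{R_{n-3}(z)}\le A2^{n(\langle\alpha,\mathbf b\rangle-\kappa)}.\tag{13}$$

Fix a non-negative $\varphi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\varphi(t-j)=1$. For $\mathbf j\in\mathbb Z^d$ put
$$\varphi_{n,\mathbf j}(x)=\prod_i\varphi(2^{nb_i}x_i-j_i),\qquad w_{n,\mathbf j}=(j_i2^{-nb_i})_{i=1}^d.$$
Then $\varphi_{n,\mathbf j}$ is supported in $R_n(w_{n,\mathbf j})$, and $|\partial^\alpha\varphi_{n,\mathbf j}|\le A2^{n\langle\alpha,\mathbf b\rangle}$ for each fixed $\alpha$.

Let $J_n=\{\mathbf j:w_{n,\mathbf j}\in U_n(4)\}$. For $\mathbf j\in J_n$ let $z_{n,\mathbf j}$ be a point of $F$ nearest to $w_{n,\mathbf j}$. Define
$$\chi_n=\sum_{\mathbf j\in J_n}\varphi_{n,\mathbf j},\qquad S_n=\sum_{\mathbf j\in J_n}\varphi_{n,\mathbf j}\,P_{z_{n,\mathbf j},n},$$
and then
$$G_{n_1}=S_{n_1},\qquad G_n=(1-\chi_n)G_{n-1}+S_n\quad(n>n_1).$$
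We have $\chi_n=1$ on $U_n(3)$. The support of $\chi_n$ lies in $U_n(5)$, hence in the interior of $U_{n-1}(3)$. All $G_n$ are smooth functions on $\mathbb R^d$ supported in the fixed compact set $U_{n_1}(5)$.

Let $n>n_1$ and $x\in\operatorname{supp}\chi_n$. Let $z\in F$ be any point with $\rho(x,z)\le5\cdot2^{-n}$, and put $P=P_{z,n}$. Near $x$ we have $\chi_{n-1}=1$ and $G_{n-1}=S_{n-1}$, so
$$G_n-P=(1-\chi_n)\sum_{\mathbf j\in J_{n-1}}\varphi_{n-1,\mathbf j}\,(P_{z_{n-1,\mathbf j},n-1}-P)+\sum_{\mathbf j\in J_n}\varphi_{n,\mathbf j}\,(P_{z_{n,\mathbf j},n}-P).$$
At most $2^{d+1}$ of the cut-off functions in these sums have $x$ in their support. The corresponding points of $F$ are within $15\cdot2^{-n}$ of $z$. By (13) and Leibniz's rule,
$$|\partial^\alpha(G_n-P)(x)|\le A2^{n(\langle\alpha,\mathbf b\rangle-\kappa)}.$$
The exponent vanishes both for $\partial^\alpha=\partial_i^{p_i}$ and for $\partial^\alpha=D$. Since $\partial_i^{p_i}P=0$, we obtain
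$$|\partial_i^{p_i}G_n(x)|\le A,\qquad|DG_n(x)-DP_{z,n}(x)|\le A.\tag{14}$$

On the open complement of $\operatorname{supp}\chi_n$ we have $G_n=G_{n-1}$. Hence
$$\|\partial_i^{p_i}G_n\|_{\mathbb R^d}\le\max\{A,\ \|\partial_i^{p_i}G_{n-1}\|_{\mathbb R^d}\},$$
and these norms are bounded in $n$. Young's inequality $|\xi_1\cdots\xi_d|\le\sum_i|\xi_i|^{p_i}/p_i$ and Plancherel's theorem now give
$$\|DG_n\|_{L^2}\le\sum_{i=1}^d\frac1{p_i}\|\partial_i^{p_i}G_n\|_{L^2}\le A.$$
Finally, $R_n(z)\subseteq\operatorname{supp}\chi_n$ for every $z\in F$. The second inequality in (14) therefore shows that (12) holds with $h_n=|DG_n|+A$. $\square$
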